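\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\er}{er}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Sumsets Govern Uniform Convergence for Halfspaces\\ over Discrete Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kontorovich and Larsen showed that the logarithms in first-order VC bounds are necessary for halfspaces in $\R^d$. Their hard distributions use features whose precision grows with the sample size $n$. We ask what happens when the features come from a fixed finite alphabet $A\subset\R$, while the weights and the distribution remain arbitrary.
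We show that the logarithms saturate at $\ln|dA|$, where $dA=A+\dots+A$ is the $d$-fold sumset. The worst consistent halfspace has error $\Theta(d\ln\min\{n/d,|dA|\}/n)$, and the deviation at true error $\tau$ is $\Theta(\sqrt{\tau d\ln\min\{1/\tau,|dA|\}/n})$. The upper bounds hold for all alphabets. The lower bounds hold for all integer ranges, and for every other alphabet as long as the logarithm is at most $d^{0.49}$. For $s$-sparse features, $sA$ replaces $dA$.
On the Boolean cube, the worst-case error for large $n$ is $(1+o(1))d\ln d/n$, whereas the standard bounds only place it between $d/n$ and $d^2/n$. Under bounded label noise, the same sumset determines the minimax rate over all learning algorithms.
\end{abstract}

\section{Introduction}
The inputs to a linear classifier are often discrete: bits, word counts, one-hot encodings or quantized measurements. This paper studies how discreteness affects generalization. We consider the class $\cH$ of halfspaces $h(x)=\sign(w^Tx+b)$ with arbitrary $w\in\R^d$ and $b\in\R$, where $\sign(0)=1$. For a distribution $\cD$ over labeled points, let $\er_\cD(h)=\Pr_{(x,y)\sim\cD}(h(x)\ne y)$. For a training set $S\sim\cD^n$, let $\er_S(h)$ be the fraction of $S$ that $h$ misclassifies. We call $h$ \emph{consistent} if $\er_S(h)=0$.

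Since $\cH$ has VC-dimension $d+1$, the general theory gives the following guarantee.

\begin{theorem}[\citet{LLS}, in the form stated in \cite{KL}]
\label{thm:vc}
For a universal constant $C$, the following holds for every $\cD$, every $0<\delta<1/2$ and every $n\ge C(d+\ln(1/\delta))$. With probability at least $1-\delta$, all $h\in\cH$ satisfy
\[
|\er_\cD(h)-\er_S(h)|\le C\left(\sqrt{\frac{\er_S(h)\big(d\ln\frac{e}{\er_S(h)}+\ln\frac1\delta\big)}{n}}+\frac{d\ln\frac nd+\ln\frac1\delta}{n}\right).
\]
\end{theorem}

\citet{KL} recently proved that neither $\ln(n/d)$ nor $\ln(e/\er_S(h))$ can be removed when $d\ge2$. They split the coordinates into pairs and place a regular $k$-gon in each of the resulting planes. A halfspace can cut off one vertex from every polygon, and these $k^{d/2}$ choices produce a term $d\ln k$. The number $k$ grows with $n/d$, and so the features must take more and more values.

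The construction therefore says little about, for instance, Boolean features. Writing the vertices of a convex $k$-gon in binary takes $\Omega(\ln k)$ coordinates. This leaves room for $O(d/\ln k)$ polygons, and the logarithm cancels. In the other direction, the cube $\{0,1\}^d$ carries $2^{\Theta(d^2)}$ halfspaces, so a union bound gives error $O(d^2/n)$ for the consistent ones. That improves on Theorem~\ref{thm:vc} only for exponentially large $n$, and it is a factor $d$ away from the general lower bound $\Omega(d/n)$. Are the logarithms present for discrete features, and which property of the feature values decides this?

\subsection{Our Contributions}
Throughout, $A\subset\R$ is a finite alphabet with $0\in A$ and $|A|\ge2$. For integers $d\ge2$ and $1\le s\le d$, the input domain is
\[
\cX=\{x\in A^d: x\text{ has at most $s$ nonzero coordinates}\}.
\]
Taking $s=d$ gives all of $A^d$, and in that case $0\in A$ can be arranged by a translation. For a set $B$, write $jB$ for the set of all sums of $j$ elements of $B$, with repetitions allowed. The answer to our question is given by the number
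\[
K:=|sA|\ \ge\ s+1 .
\]
Our first result replaces both logarithms in Theorem~\ref{thm:vc} by $\ln K$.

\begin{theorem}
\label{thm:UB}
For a universal constant $C$, the following holds for every distribution $\cD$ over $\cX\times\{-1,1\}$, every $n\ge1$ and every $0<\delta<1/2$. With probability at least $1-\delta$, all $h\in\cH$ satisfy
\[
|\er_\cD(h)-\er_S(h)|\le C\left(\sqrt{\frac{\er_S(h)(d\ln K+\ln(1/\delta))}{n}}+\frac{d\ln K+\ln(1/\delta)}{n}\right).
\]
\end{theorem}

\begin{corollary}
\label{cor:min}
For distributions over $\cX\times\{-1,1\}$, Theorem~\ref{thm:vc} remains true with $e/\er_S(h)$ replaced by $\min\{K,e/\er_S(h)\}$ and $n/d$ replaced by $\min\{K,n/d\}$.
\end{corollary}

On the Boolean cube $K=d+1$, so the logarithms stop growing at $n\approx d^2$. For pairwise comparisons $x=e_i-e_j$ we have $K=5$, so there is no logarithm in any dimension. Theorem~\ref{thm:UB} also covers all risk levels at once without a $\ln\ln n$ term. Over the reals, such a term is needed even for homogeneous halfspaces in the plane~\cite{KL}.

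We next show that $\ln K$ is the right quantity for each individual alphabet. Fix any $0<\theta<1/2$, for example $\theta=0.49$, and define
\[
\kappa:=\begin{cases}\ln K&\text{if $A=\{0,1,\dots,q-1\}$ for some $q$, and $s\ge2$,}\\ \min\{\ln K,\,s^\theta\}&\text{otherwise.}\end{cases}
\]
In the next three theorems, $c>0$ is a constant depending only on $\theta$.

\begin{theorem}
\label{thm:realLB}
For every $n\ge2d$, there is a distribution $\cD$ over $\cX$, labeled by a halfspace, such that with probability at least $c$ some consistent halfspace $h$ has
\[
\er_\cD(h)\ge\frac{c\,d\min\{\kappa,\ln(n/d)\}}{n}.
\]
\end{theorem}

\begin{theorem}
\label{thm:agnLB}
Let $n\ge2d$ and $c^{-1}d\min\{\kappa,\ln(n/d)\}/n\le\tau\le c$. There is a distribution $\cD$ over $\cX$, labeled by a halfspace, such that with probability at least $c$ some halfspace $h$ has $\er_\cD(h)=\tau$ and
\[
\er_\cD(h)-\er_S(h)\ge c\sqrt{\frac{\tau d\min\{\kappa,\ln(e/\tau)\}}{n}}.
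\]
\end{theorem}

The last bound increases with $\tau$, so it also holds with $\er_S(h)$ in place of $\tau$. Both theorems thus match Corollary~\ref{cor:min} for all $n$ when $\kappa=\Theta(\ln K)$, and for all alphabets when $n\le d\exp(s^\theta)$. We do not determine the rate in the remaining case, where $A$ is not an integer range and both $K$ and $n/d$ exceed $\exp(s^\theta)$. Some restriction is needed: when $s=1$, a halfspace is just a threshold on each axis, however large $K=|A|$ is.

Table~\ref{tab} lists some examples. The number of feature values does not determine the rate. With $q$ equally spaced values the dependence on $q$ is logarithmic, while with $q$ geometrically spaced values it is linear.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Alphabet $A$ & Order of $\ln K$ & Tight for all $n$ when\\
\midrule
$\{0,1\}$ & $\ln(s+1)$ & always\\
$\{0,1,2,3,\dots,q-1\}$ & $\ln q+\ln s$ & $s\ge2$\\
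$\{0,1,2,4,\dots,2^{q-2}\}$ & $q+\ln s$ & $q\le s^{1/3}$\\
$0$ and $q-1$ reals independent over $\mathbb Q$ & $q\ln s$ & $q\le s^{1/3}$\\
\bottomrule
\end{tabular}
\caption{The level at which the logarithms saturate, in the range given in the last column.}
\label{tab}
\end{table}

Without noise, a well-designed learner has error $O(d/n)$~\cite{Han16opt}, so the factor $\ln K$ only harms badly chosen consistent hypotheses. With noise, every learner pays it.

\begin{theorem}
\label{thm:noise}
Let $0<\gamma\le1/2$ and $0<\delta<1/2$.
\begin{enumerate}
\item[(a)] Let $\cD$ be a distribution over $\cX\times\{-1,1\}$ and $h^\star$ a halfspace with $\Pr(y=h^\star(x)\mid x)\ge(1+\gamma)/2$ for all $x$. With probability at least $1-\delta$, every minimizer $\hat h$ of $\er_S$ over $\cH$ satisfies, for a universal constant $C$,
\[
\er_\cD(\hat h)-\er_\cD(h^\star)\le C\,\frac{d\ln K+\ln(1/\delta)}{\gamma n}.
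\]
\item[(b)] Let $n\gamma^2\ge2d$. For every learning algorithm, proper or not, there are a distribution over $\cX$ and a halfspace $h^\star$ with the following property. If the labels of $h^\star$ are flipped independently with probability $(1-\gamma)/2$, then the output $\hat h$ satisfies
\[
\E[\er_\cD(\hat h)]-\er_\cD(h^\star)\ge\frac{c\,d\min\{\kappa,\ln(n\gamma^2/d)\}}{\gamma n}.
\]
\end{enumerate}
\end{theorem}

The second term of this minimum is matched by the general upper bound of \citet{MN}. Our last result identifies the leading constant for integer features.

\begin{theorem}
\label{thm:sharp}
For every $0<\eps<1$ there is a $d_0$ such that the following holds on the domain $\{0,\dots,q-1\}^d$, for all $d\ge d_0$ and all $q\ge2$.
\begin{enumerate}
\item[(a)] For every $n$ and every distribution $\cD$, with probability at least $1-\eps$ every consistent halfspace has $\er_\cD(h)\le(1+\eps)\,d\ln(qd)/n$.
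\item[(b)] For every $n\ge q^d$, there is a distribution $\cD$, labeled by a halfspace, such that with probability at least $1-\eps$ some consistent halfspace has $\er_\cD(h)\ge(1-\eps)\,d\ln(qd)/n$.
\end{enumerate}
\end{theorem}

\subsection{Related Work}

\paragraph{Refinements of VC bounds.}
The closest work is that of \citet{KL}, whose construction is similar to one of \citet{ZH}. Our way of passing from a hard support to Theorems~\ref{thm:realLB} and~\ref{thm:agnLB} is theirs. The new step is to find such a support inside $\cX$. The logarithms in VC bounds have been refined using Alexander's capacity~\cite{GK} and the star number~\cite{Han16ref}. On the Boolean cube both can be as large as $2^d$, which again gives $d^2/n$. Local packing numbers give finer bounds~\cite{BLL,ZH}, and our proof of Theorem~\ref{thm:UB} goes through them. To bound packings by counting labelings of a small sample, we follow the argument of \citet{KZ}, which builds on \citet{Hau}. Theorem~\ref{thm:noise}(b) uses Fano's inequality in the manner of the lower bound for rich classes in~\cite{MN}. We are not aware of earlier work relating uniform convergence rates to sumsets, or giving the rate $d\ln d/n$ on the cube.

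\paragraph{Threshold functions and $0/1$-polytopes.}
Sumsets enter our upper bounds through the classical argument of \citet{Chow} that a threshold function is determined by its first moments. \citet{KLMZ} count sums of data points for another purpose, namely to bound the inference dimension of grids in learning with comparison queries. The order $d\ln d$ also appears as the logarithm of the maximum number of facets of a $0/1$-polytope~\cite{FKR,BP}. The lower bound on this number was recently improved by \citet{Fri}, and to almost factorial by \citet{CF} using the permutohedron. Our support for Theorem~\ref{thm:sharp}(b) is related to the latter, as it is a lift of Freudenthal's triangulation, whose simplices in each cube correspond to permutations. The random paths in that proof are those of oriented percolation on the cube~\cite{FP}. For our main support we need only polynomially many points in the Boolean case, and we must handle arbitrary alphabets. It borrows the idea of disjoint recovery sets from codes based on finite geometries and designs~\cite{FVY}. The underlying goal, to obtain large coefficients from $0/1$ vectors at constant amortized cost, goes back to coin weighing~\cite{Lin}.

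\section{Upper Bounds}
This section proves Theorems~\ref{thm:sharp}(a), \ref{thm:UB} and~\ref{thm:noise}(a), and Corollary~\ref{cor:min}. We identify halfspaces that agree on $\cX$, so $\cH$ is finite. The letters $C,C_1,C_2,\dots$ denote universal constants. All of the proofs use the following form of Chow's argument~\cite{Chow}.

\begin{lemma}
\label{lem:chow}
Let $(x_1,y_1),\dots,(x_M,y_M)\in\cX\times\{-1,1\}$. For $h\in\cH$, the mistake set $T(h)=\{i:h(x_i)\ne y_i\}$ is determined by the vector
\[
\Phi(h)=\sum_{i\in T(h)}y_i\,(x_i,1)\in\R^{d+1}.
\]
\end{lemma}

\begin{proof}
We have $\Phi(h)=\frac12\sum_{i=1}^M(y_i-h(x_i))(x_i,1)$. Let $(w,b)$ represent $h$. After increasing $b$ slightly, we may assume $w^Tx+b\ne0$ on $\cX$. For any $h'\in\cH$,
\[
(w,b)^T\big(\Phi(h')-\Phi(h)\big)=\frac12\sum_{i=1}^M\big(h(x_i)-h'(x_i)\big)(w^Tx_i+b)=\sum_{i:\,h(x_i)\ne h'(x_i)}|w^Tx_i+b|.
\]
If $\Phi(h')=\Phi(h)$, the last sum must be empty.
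\end{proof}

The point of the lemma is that $\Phi(h)$ has few summands when $h$ makes few mistakes. The number of small mistake sets is therefore bounded independently of $M$.

\subsection{Realizable Case (proof of Theorem~\ref{thm:sharp}(a))}
We use the standard symmetrization with a large second sample. Let $t=(1+\eps)d\ln(qd)$ and fix an integer $R=R(\eps)$ with $(1+\eps)R/(R+1)>1+\eps/2$. Put $k_0=\lfloor Rt\rfloor$. For large $d$,
\[
\frac{k_0}{R+1}\ge(1+\eps/2)\,d\ln(qd).
\]
Let $B$ be the event that some consistent halfspace has error above $t/n$, and draw an independent sample $S'$ of size $Rn$. A binomial variable is at least the floor of its mean with probability at least $1/2$. So with probability at least $\Pr(B)/2$, some halfspace makes no mistakes on $S$ and at least $k_0$ mistakes on $S'$.

Now generate the two samples by drawing $(R+1)n$ points and assigning a uniformly random set of $n$ of them to $S$. A fixed set of $k$ indices avoids $S$ with probability at most $(R/(R+1))^k\le e^{-k/(R+1)}$. If $h$ makes $k$ mistakes, each coordinate of $\Phi(h)$ is an integer of absolute value at most $k(q-1)$. By Lemma~\ref{lem:chow}, there are at most $(2kq)^{d+1}$ mistake sets of size $k$. Hence
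\[
\Pr(B)\le2\sum_{k\ge k_0}(2kq)^{d+1}e^{-k/(R+1)}.
\]
Define $\eta>0$ by $(1-\eta)(1+\eps/2)=1+\eps/4$. For all $k$ we have $k^{d+1}e^{-\eta k/(R+1)}\le((d+1)(R+1)/\eta)^{d+1}$. Summing the remaining geometric series gives
\[
\Pr(B)\le(C_\eps qd)^{d+1}(qd)^{-(1+\eps/4)d}=C_\eps^{\,d+1}(qd)^{1-\eps d/4},
\]
where $C_\eps$ depends only on $\eps$. This tends to $0$ as $d\to\infty$, uniformly in $q$. \qed

\subsection{Agnostic Case (proof of Theorem~\ref{thm:UB})}
We first count sums of points of $\cX$.

\begin{lemma}
\label{lem:sums}
$|d\cX|\le K^{5d}$.
\end{lemma}

\begin{proof}
Consider a sum of $d$ points of $\cX$. Let $n_j$ be the number of summands whose $j$th coordinate is nonzero, and let $m_j=\lceil n_j/s\rceil$. Since $\sum_jn_j\le ds$, we have $\sum_jm_j\le2d$. There are thus at most $\binom{3d}{d}\le8^d\le K^{3d}$ possible vectors $(m_j)$. Given this vector, coordinate $j$ of the sum is a sum of $m_j$ elements of $sA$, because $0\in A$. This leaves at most $\prod_jK^{m_j}\le K^{2d}$ possibilities.
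\end{proof}

Next we show that $\cH$ has doubling dimension $O(d\ln K)$ under every distribution. We use the one-inclusion predictor of \citet{HLW}. For a class of VC-dimension at most $v$, this is a deterministic map from labeled samples of size $M$ to classifiers. Its expected error is at most $2v/(M+1)$ for every distribution and every target in the class.

\begin{lemma}[Doubling]
\label{lem:doubling}
Let $\mu$ be a distribution over $\cX$ and let $\rho(h,h')=\mu\{x:h(x)\ne h'(x)\}$. Every closed $\rho$-ball in $\cH$ of radius $r>0$ is covered by at most $K^{C_1d}$ closed balls of radius $r/2$ whose centers lie in it.
\end{lemma}

\begin{proof}
We may assume $r\le1$. Let $h_0$ be the center, and let $\cP$ be a maximal subset of the ball with pairwise distances greater than $r/2$. It suffices to bound $|\cP|$.

Put $v=d+1$ and draw $M=\lceil32v/r\rceil\le33v/r$ points from $\mu$. Call $h\in\cP$ \emph{good} if both of the following hold:
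\begin{enumerate}
\item[(i)] the one-inclusion predictor, given these points labeled by $h$, is within distance $r/4$ of $h$;
\item[(ii)] $h$ and $h_0$ differ on at most $k:=264d\ge132v$ of the points.
\end{enumerate}
By Markov's inequality, each condition fails with probability at most $1/4$. So we can fix the points such that at least half of $\cP$ is good.

By (i) and the triangle inequality, distinct good hypotheses label the points differently. Apply Lemma~\ref{lem:chow} with $y_i=h_0(x_i)$. The good hypotheses have distinct vectors $\Phi(h)$. By (ii) and $0\in\cX$, each of these vectors has the form $(u-u',j)$ with $u,u'\in k\cX$ and an integer $|j|\le k$. Therefore
\[
|\cP|\le2(2k+1)|k\cX|^2\le2(2k+1)|d\cX|^{528},
\]
and Lemma~\ref{lem:sums} completes the proof.
\end{proof}

To treat errors and excess errors together, we attach an extra sign $\xi\in\{-1,1\}$ to each example. For $z=(x,y,\xi)$, let $f_h(z)=\xi\cdot1\{h(x)\ne y\}$. We write $\E_\cD f_h$ and $\E_Sf_h$ for its true and empirical means. The errors $\er_\cD$ and $\er_S$ ignore $\xi$.

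\begin{lemma}[Uniform relative deviation]
\label{lem:dev}
Let $\cD$ be a distribution over $\cX\times\{-1,1\}^2$, let $0<\delta<1/2$ and put $U=d\ln K+\ln(1/\delta)$. With probability at least $1-\delta$ over $S\sim\cD^n$, all $h\in\cH$ satisfy
\[
|\E_Sf_h-\E_\cD f_h|\le C_2\sqrt{\frac{(\er_S(h)+\er_\cD(h))\,U}{n}}.
\]
\end{lemma}

\begin{proof}
Fix $2n$ examples $z_1,\dots,z_n,z_1',\dots,z_n'$. Let $N(h)$ be the number of them that $h$ misclassifies, and let $\Delta(h,h')$ be the number on which $h$ and $h'$ differ. For independent uniform signs $\sigma_1,\dots,\sigma_n$, define
\[
Z_h=\sum_{l=1}^n\sigma_l\big(f_h(z_l)-f_h(z_l')\big).
\]
The coefficient vectors of $Z_h$ and $Z_h-Z_{h'}$ have squared norms at most $2N(h)$ and $2\Delta(h,h')$. Hoeffding's inequality gives, for $t>0$,
\begin{equation}
\label{eq:hoeff}
\Pr\big(|Z_h|>2\sqrt{N(h)t}\big)\le2e^{-t},\qquad\Pr\big(|Z_h-Z_{h'}|>2\sqrt{\Delta(h,h')t}\big)\le2e^{-t}.
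\end{equation}

\medskip\noindent\textbf{Step 1: chain within one band.}
For $i\ge1$, let $\cH_i=\{h:2^{i-1}\le N(h)<2^i\}$. If $h_0\in\cH_i$, then $\cH_i$ lies in the $\Delta$-ball of radius $2^{i+1}$ around $h_0$. Apply Lemma~\ref{lem:doubling} repeatedly, with $\mu$ the empirical distribution of the $2n$ points, until the radius is below $1$. This gives a tree of balls. At depth $j$ there are at most $K^{C_1dj}$ balls of radius $2^{i+1-j}$, and each center is within $2^{i+2-j}$ of its parent's center. Every $h\in\cH_i$ has $Z_h=Z_{h'}$ for the center $h'$ of some leaf.

Let $u>0$ and $t_j=(C_1d\ln K+1)j+u$. Apply~\eqref{eq:hoeff} to the root with $t=t_0$, and to each edge entering depth $j$ with $t=t_j$. Except with probability $2e^{-u}\sum_{j\ge0}e^{-j}\le4e^{-u}$, all $h\in\cH_i$ satisfy
\[
|Z_h|\le\sum_{j\ge0}2\sqrt{2^{i+2-j}\,t_j}\le C\sqrt{N(h)(d\ln K+u)}.
\]

\medskip\noindent\textbf{Step 2: count the nonempty bands.}
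Suppose $N(h)\ge1$. Among the pairs $(x,y)$ that $h$ misclassifies, take one that occurs most often in the $2n$ examples, say $\omega$ times. Then $\omega\le N(h)\le|\cX|\omega$. As $h$ varies, $\omega$ takes at most $2|\cX|$ values. So at most $2|\cX|(\log_2|\cX|+2)$ bands are nonempty, regardless of $n$. Since $|\cX|\le K^d$, we can take $u=O(U)$ in Step 1 and use a union bound over these bands. Also $Z_h=0$ when $N(h)=0$. Thus, with probability at least $1-\delta/2$ over the signs,
\begin{equation}
\label{eq:rad}
|Z_h|\le C_3\sqrt{N(h)U}\qquad\text{for all }h\in\cH.
\end{equation}

\medskip\noindent\textbf{Step 3: symmetrize.}
Let $C_2=2C_3+2$ and let $B$ be the event that the lemma fails. Given $S\in B$, fix a violating $h$ and draw an independent $S'\sim\cD^n$. By the inequalities of Markov and Chebyshev, with probability at least $1/2$ we have both
\[
\er_{S'}(h)\le4\er_\cD(h)\qquad\text{and}\qquad|\E_{S'}f_h-\E_\cD f_h|\le2\sqrt{\er_\cD(h)/n}.
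\]
On the two samples together we then have $N(h)\le4n(\er_S(h)+\er_\cD(h))$. Using $U\ge1$,
\[
n|\E_Sf_h-\E_{S'}f_h|>2C_3\sqrt{n(\er_S(h)+\er_\cD(h))U}\ge C_3\sqrt{N(h)U}.
\]
Randomly swapping the $l$th examples of $S$ and $S'$, for each $l$, does not change the joint distribution. So~\eqref{eq:rad} gives $\Pr(B)/2\le\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:UB}]
Apply Lemma~\ref{lem:dev} with $\xi=1$. Since $\sqrt{a+b}\le\sqrt a+\sqrt b$, it gives
\begin{equation}
\label{eq:sqrt}
\big|\sqrt{\er_\cD(h)}-\sqrt{\er_S(h)}\big|\le C_2\sqrt{U/n}.
\end{equation}
Hence $|\er_\cD(h)-\er_S(h)|\le2C_2\sqrt{\er_S(h)U/n}+C_2^2U/n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:min}]
Apply Theorems~\ref{thm:vc} and~\ref{thm:UB}, each with $\delta/2$. Write $t=\er_S(h)$ and $\nu=n/d\ge e$. If $K\le\min\{e/t,\nu\}$, use Theorem~\ref{thm:UB}. Otherwise use Theorem~\ref{thm:vc}, in which the terms not involving $\delta$ are $\sqrt{t\ln(e/t)/\nu}$ and $(\ln\nu)/\nu$.

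If $\nu\le e/t$, then $\nu<K$, so the second term has the required form. The first is at most $\sqrt{e\ln\nu}/\nu$ and is absorbed by the second.

If $e/t<\nu$, then $e/t<K$, so the first term has the required form. Since $\ln\nu\le\ln(e/t)+\sqrt{\nu t}$, the second is at most $(\ln\min\{K,\nu\})/\nu+\sqrt{t/\nu}$, and the last summand is absorbed by the first term.
\end{proof}

\subsection{Bounded Noise (proof of Theorem~\ref{thm:noise}(a))}
Let $\rho(h)$ and $\hat\rho(h)$ be the true and empirical probabilities that $h(x)\ne h^\star(x)$. Let $\cE(h)=\er_\cD(h)-\er_\cD(h^\star)$. The noise condition gives $\cE(h)\ge\gamma\rho(h)$.

Apply Lemma~\ref{lem:dev} to the triples $(x,h^\star(x),yh^\star(x))$. For these, $f_h=1\{h(x)\ne y\}-1\{h^\star(x)\ne y\}$, so $\E_\cD f_h=\cE(h)$ and $\E_Sf_{\hat h}\le0$. Also apply~\eqref{eq:sqrt} to the pairs $(x,h^\star(x))$, which gives $\hat\rho(h)\le2\rho(h)+CU/n$. Using $\delta/2$ in both applications, we obtain with probability at least $1-\delta$ that
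\[
\cE(\hat h)\le C\sqrt{\Big(\frac{\cE(\hat h)}{\gamma}+\frac Un\Big)\frac Un}.
\]
Solving this inequality gives $\cE(\hat h)=O(U/(\gamma n))$. \qed

\section{Lower Bounds}
In this section, $c,c_1,\dots$ are positive constants depending only on $\theta$. Theorems~\ref{thm:realLB}, \ref{thm:agnLB} and~\ref{thm:noise}(b) share one support, which plays the role of the polygons in~\cite{KL}.

\begin{lemma}
\label{lem:support}
There are integers $g$ and $k\ge2$, with $d/8\le g\le d$ and $c_1\kappa\le\ln k\le\kappa$, and disjoint groups $X_1,\dots,X_g\subset\cX\setminus\{0\}$ of $k$ points each, with the following property. Every labeling of $\{0\}\cup X_1\cup\dots\cup X_g$ in which the origin is positive and each group has at most one negative point is realized by a halfspace.
\end{lemma}

Each group will behave like a parabola whose points are indexed by the subset sums of about $\sqrt s$ symbols. We first show that so few symbols can produce enough sums.

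\begin{lemma}
\label{lem:additive}
Let $s$ be sufficiently large in terms of $\theta$, and let $p\ge\sqrt s/4$ be an integer. There are $a_1,\dots,a_p\in A$, not necessarily distinct, whose set $J$ of subset sums satisfies $\ln|J|\ge c_2\min\{\ln K,s^\theta\}$.
\end{lemma}

\begin{proof}
Let $\ell=\lceil s^\theta\rceil$, $t=\lfloor p/\ell\rfloor$ and $u=\lceil8/(1-2\theta)\rceil$. For large $s$ we have $t\ge s^{(1-2\theta)/4}$, so $t^u\ge s^2\ge2s+1$. Let $B\subseteq A$ be an inclusion-maximal set whose subset sums are all distinct. If $|B|\ge\ell$, take $\ell$ elements of $B$ and pad the list with zeros. Then $|J|=2^\ell$.

Otherwise, list every element of $B$ exactly $t-1$ times and pad with zeros. Then $J$ consists of all sums $\sum_{b\in B}n_bb$ with integers $0\le n_b<t$. By maximality, every element of $A$ is a combination of $B$ with coefficients in $\{-1,0,1\}$. Hence every element of the translate $sA+s\sum_{b\in B}b$ is a combination of $B$ with coefficients in $\{0,\dots,2s\}$. Expanding the coefficients in base $t$ writes this element as $z_0+tz_1+\dots+t^{u-1}z_{u-1}$ with all $z_i\in J$. Thus $K\le|J|^u$.
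\end{proof}

A parabola requires the product of a weight with an element of $J$, while a single coordinate only multiplies a weight by an element of $A$. To overcome this, we encode $p^2$ weights in $2p^2$ coordinates so that each weight can be read from $p$ disjoint sets of coordinates. The $i$th reading is then multiplied by $a_i$.

\begin{proof}[Proof of Lemma~\ref{lem:support}]
We may ignore the requirement $\ln k\le\kappa$. Indeed $e^\kappa\ge2$, so larger groups can be shrunk to size $\lfloor e^\kappa\rfloor\ge e^{\kappa/2}$. We first obtain $\ln k\ge c\min\{\ln K,s^\theta\}$ for every alphabet. Fix $a_0\in A\setminus\{0\}$.

If $s$ is bounded in terms of $\theta$, use the $\lfloor d/2\rfloor$ groups $\{a_0e_{2i-1},a_0e_{2i}\}$. Together with the origin these points are affinely independent, so all their labelings are realized. Assume from now on that $s$ is large.

\medskip\noindent\textbf{Step 1: the points.}
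Choose a prime $p$ with $\sqrt s/4\le p\le\sqrt s/2$. Take the symbols and the set $J$ from Lemma~\ref{lem:additive}. For each $z\in J$, fix a set $I_z\subseteq\{1,\dots,p\}$ with $z=\sum_{i\in I_z}a_i$. We work in a block of $4p^2\le s$ coordinates:
\begin{itemize}
\item a \emph{line} coordinate for each of the $p^2$ non-vertical lines of the affine plane $\F_p^2$;
\item a \emph{point} coordinate and an \emph{offset} coordinate for each $P\in\F_p^2$;
\item a \emph{pair} coordinate for each $(i,j)\in\{1,\dots,p\}^2$.
\end{itemize}
Let $L(P,i)$ be the line through $P$ with slope $i\bmod p$. For $P\in\F_p^2$ and $z\in J$, define $x_{P,z}$ as follows. For every $i\in I_z$, write $a_i$ in the line coordinate of $L(P,i)$ and in the point coordinates of $L(P,i)\setminus\{P\}$. Write $a_0$ in the offset coordinate of $P$ and in the pair coordinates of $I_z\times I_z$. All other coordinates are zero.

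Two lines through $P$ have no other common point, so no coordinate is written twice. Hence $x_{P,z}\in\cX$. The groups are $X_P=\{x_{P,z}:z\in J\}$.

\medskip\noindent\textbf{Step 2: the halfspaces.}
Given reals $u_P,v_P$ for all $P\in\F_p^2$, define the weights
\[
w_{\text{line }L}=\sum_{Q\in L}u_Q,\qquad w_{\text{point }Q}=-u_Q,\qquad w_{\text{offset }P}=\frac{v_P}{a_0},\qquad w_{\text{pair }(i,j)}=\frac{a_ia_j}{a_0}.
\]
Then
\[
w^Tx_{P,z}=\sum_{i\in I_z}a_i\Big(\sum_{Q\in L(P,i)}u_Q-\sum_{Q\in L(P,i)\setminus\{P\}}u_Q\Big)+v_P+\sum_{i,j\in I_z}a_ia_j=z^2+u_Pz+v_P .
\]
Choose a bias $b>0$ smaller than $(z-z')^2$ for all distinct $z,z'\in J$. This makes the origin positive. If all of $X_P$ is to be positive, set $u_P=v_P=0$. If $x_{P,z_0}$ is to be negative, set $u_P=-2z_0$ and $v_P=z_0^2-2b$. Then $w^Tx_{P,z}+b=(z-z_0)^2-b$, which is negative exactly when $z=z_0$. So all the required labelings are realized. In particular, the points $x_{P,z}$ are distinct and nonzero.

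Repeat the construction in $\lfloor d/(4p^2)\rfloor\ge d/(8p^2)$ disjoint blocks with a common bias. This gives between $d/8$ and $d/4$ groups of size $k=|J|$.

\medskip\noindent\textbf{Step 3: integer ranges.}
Finally, let $A=\{0,\dots,q-1\}$ and let $s\ge2$ be arbitrary, so that $s<K\le sq$. If $q\le\max\{s,16\}$, then $\ln K\le5\ln s\le(5/\theta)s^\theta$, and the constructions above suffice.

Otherwise let $k=\lfloor\sqrt{q-1}\rfloor$, so that $K\le q^2\le k^6$. In each of $\lfloor d/2\rfloor$ disjoint pairs of coordinates, take the group $\{(j,j^2):1\le j\le k\}$. Use bias $1$. Zero weights make a group positive. The weights $(-2j_0,1)/(j_0^2-\frac12)$ give the value $((j-j_0)^2-\frac12)/(j_0^2-\frac12)$, which is negative exactly when $j=j_0$.
\end{proof}

For $2\le m\le k$ and $0<\pi\le1/(gm)$, keep $m$ points from each group. Let $\mu_{m,\pi}$ be the distribution with mass $\pi$ on each kept point and the remaining mass on the origin. We need two facts about points that occur unusually rarely.

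\begin{lemma}[\citet{KY}]
\label{lem:ky}
Let $Y$ be binomial with $n$ trials and success probability $\pi\le1/2$. If $\sqrt{3/(n\pi)}<\eta<1/2$, then $\Pr(Y\le(1-\eta)n\pi)\ge\exp(-9\eta^2n\pi)$.
\end{lemma}

\begin{lemma}
\label{lem:light}
Let $\beta=e^{-29}$ and $t\ge0$. Call a kept point \emph{light} if it occurs at most $t$ times in $S\sim\mu_{m,\pi}^n$. Suppose each kept point is light with probability at least $e^{-27}/m$. Then with probability at least $\beta$, at least $\lceil\beta g\rceil$ groups contain a light point.
\end{lemma}

\begin{proof}
Multinomial counts $Y_j$ are negatively associated~\cite{JP}, so $\Pr(Y_j>t\text{ for all }j\in I)\le\prod_{j\in I}\Pr(Y_j>t)$ for every index set $I$. A given group therefore has no light point with probability at most $(1-e^{-27}/m)^m\le1-2\beta$. The fraction of groups with a light point lies in $[0,1]$ and has mean at least $2\beta$. It is thus at least $\beta$ with probability at least $\beta$.
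\end{proof}

\subsection{Realizable Case}

\begin{proof}[Proof of Theorem~\ref{thm:realLB}]
Let $m=\min\{k,\lceil\sqrt{n/d}\,\rceil\}\ge2$ and $\pi=(\ln m)/(4n)$. Then $gm\pi\le dm^2/(4n)\le1$. Let $\cD$ be $\mu_{m,\pi}$ with all labels positive. A kept point is absent from $S$ with probability $(1-\pi)^n\ge e^{-2n\pi}\ge1/m$. By Lemma~\ref{lem:light} with $t=0$, with probability at least $\beta$ there are $\lceil\beta g\rceil$ groups containing an absent point. Choose one absent point from each. Lemma~\ref{lem:support} gives a halfspace $h$ that is negative on exactly these points of the support. It is consistent, and
\[
\er_\cD(h)\ge\beta g\pi\ge\frac{\beta d\ln m}{32n}\ge\frac{c\,d\min\{\kappa,\ln(n/d)\}}{n}.\qedhere
\]
\end{proof}

\subsection{Agnostic Case}

\begin{proof}[Proof of Theorem~\ref{thm:agnLB}]
Let $g'=\lceil\beta g\rceil$, $\pi=\tau/g'$ and $m=\min\{k,\lfloor\beta/\tau\rfloor\}$. Then $gm\pi\le m\tau/\beta\le1$. For small enough $c$, the assumptions on $\tau$ give $m\ge2$ and $\tau\ge d/n$, and
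\[
c_3\min\{\kappa,\ln(e/\tau)\}\le\ln m\le\min\{\kappa,\ln(n/d)\}.
\]
In particular, $n\pi\ge n\tau/d\ge c^{-1}\ln m$.

Let $\cD$ be $\mu_{m,\pi}$ with all labels positive. Define $\eta>0$ by $\eta^2n\pi=3+\frac19\ln m$. For small $c$ we have $\sqrt{3/(n\pi)}<\eta<1/2$. By Lemma~\ref{lem:ky}, a kept point occurs at most $t=(1-\eta)n\pi$ times with probability at least $e^{-27}/m$. By Lemma~\ref{lem:light}, with probability at least $\beta$ there are $g'$ light points in distinct groups. Let $h$ be a halfspace that is negative on exactly these points of the support. Then $\er_\cD(h)=\tau$ and $\er_S(h)\le(1-\eta)\tau$, so
\[
\er_\cD(h)-\er_S(h)\ge\eta\tau\ge\frac13\sqrt{\frac{\tau g'\ln m}{n}}\ge c\sqrt{\frac{\tau d\min\{\kappa,\ln(e/\tau)\}}{n}}.\qedhere
\]
\end{proof}

\subsection{Bounded Noise}

\begin{proof}[Proof of Theorem~\ref{thm:noise}(b)]
Let $m=\min\{k,\lceil\sqrt{n\gamma^2/d}\,\rceil\}\ge2$ and $\pi=(\ln m)/(32n\gamma^2)$. As before, $gm\pi\le1$. Use the marginal $\mu_{m,\pi}$. In each group $i$, choose a kept point $V_i$ independently and uniformly. Let $h^\star$ be a halfspace that is negative on exactly $V_1,\dots,V_g$ within the support.

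The excess error of any classifier $\hat h$ equals $\gamma\,\mu_{m,\pi}\{\hat h\ne h^\star\}$. If $\hat h$ is negative on exactly one kept point of group $i$, let $\hat V_i$ be that point. Otherwise let $\hat V_i$ be the first kept point of the group. When $\hat V_i\ne V_i$, the classifiers $\hat h$ and $h^\star$ differ on a kept point of group $i$. So the expected excess error is at least $\gamma\pi\sum_i\Pr(\hat V_i\ne V_i)$.

Condition on $V_j$ for all $j\ne i$. Changing $V_i$ changes the label distribution at two points of mass $\pi$. The Kullback--Leibler divergence between the two resulting laws of the sample is
\[
2n\pi\gamma\ln\frac{1+\gamma}{1-\gamma}\le8n\pi\gamma^2=\frac{\ln m}{4}.
\]
For $m\ge3$, Fano's inequality gives $\Pr(\hat V_i\ne V_i)\ge\frac34-\frac{\ln2}{\ln3}>\frac1{10}$. For $m=2$, Pinsker's inequality gives $\Pr(\hat V_i\ne V_i)\ge\frac12(1-\sqrt{(\ln2)/8})>\frac1{10}$. Hence, for some choice of $h^\star$, the expected excess error is at least
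\[
\frac{\gamma\pi g}{10}=\frac{g\ln m}{320\gamma n}\ge\frac{c\,d\min\{\kappa,\ln(n\gamma^2/d)\}}{\gamma n}.\qedhere
\]
\end{proof}

\subsection{The Leading Constant for Integer Features}
Lemma~\ref{lem:support} spends several coordinates on each negative point, and this costs a constant factor. We now use a larger support, on which a halfspace can cut off a path of almost $d$ points.

Let $A=\{0,\dots,q-1\}$ and $m=d-\lceil2\log_2d\rceil-2$. For $x\in\R^m$, set $x_{m+1}=0$ and define
\[
F(x)=\sum_{1\le i<j\le m+1}(x_i-x_j)^2.
\]
For $x\in A^m$, this is a nonnegative integer below $d^2q^2\le q^{d-m}$. Let $\tilde x\in A^d$ consist of $x$ followed by the $d-m$ base-$q$ digits of $F(x)$. Then $F(x)$ is a linear function of $\tilde x$. A \emph{path from $z$} is a set of the form $\{z+e_{i_1}+\dots+e_{i_t}:1\le t\le T\}$ with distinct indices $i_1,\dots,i_T$. It does not include $z$ itself.

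\begin{lemma}
\label{lem:path}
For every path $\Gamma\subseteq A^m$ from a point $z\in A^m$, there is a halfspace $h$ such that $\{x\in A^m:h(\tilde x)=-1\}=\Gamma$.
\end{lemma}

\begin{proof}
Since $F$ is symmetric in $x_1,\dots,x_m$, we may assume $i_t=t$. Put $y=x-z$ and $y_{m+1}=0$, and let
\[
G(x)=\sum_{1\le i<j\le m+1}(y_i-y_j)(y_i-y_j-1).
\]
The difference $G-F$ is affine in $x$, so $G(x)$ is an affine function of $\tilde x$. For integer $x$, every term of $G$ is a nonnegative integer. All terms vanish exactly when $y$ is a nonincreasing $0/1$ vector. The integer zeros of $G$ are thus the points $z+e_1+\dots+e_t$ with $0\le t\le m$.

These $m+1$ points are affinely independent. So some affine function $\phi$ equals $-1$ on $\Gamma$ and $1$ on the other zeros. For large $\lambda$, the function $\lambda G+\phi$ is negative on $\Gamma$ and positive on the rest of $A^m$.
\end{proof}

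\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
All $o(1)$ terms below are as $d\to\infty$, uniformly in $q$ and $n\ge q^d$. Let
\[
\eta=\eps/4,\qquad Q=\lfloor q/2\rfloor,\qquad p=\frac{m^{\eta-1}}{Q},\qquad\pi=\frac{\ln(1/p)}{(1+\eta)n}.
\]
Give mass $\pi$ to $\tilde x$ for each nonzero $x\in A^m$, and put the remaining mass on the origin. This is possible because $q^m\pi\le q^{m-d}\ln(qd)\le1$. All labels are positive.

Take $S$ to be the first $n$ terms of an infinite i.i.d.\ sequence. Let $S^+$ be the first $N$ terms, where $N$ is an independent Poisson variable with mean $(1+\eta)n$. Then $S^+$ contains $S$ with probability $1-o(1)$. Call a nonzero $x$ \emph{absent} if $\tilde x\notin S^+$. Distinct points are absent independently, each with probability $p$.

The $Q^m$ cubes $z+\{0,1\}^m$ with $z\in\{0,2,\dots,2Q-2\}^m$ are disjoint subsets of $A^m$. In each cube, try to grow a path from $z$ for $T=\lceil(1-\eta)m\rceil$ steps. Each step moves to an absent point by increasing a coordinate that has not yet been used. At every step there are at least $\eta m$ candidates, none of which has been examined before. With $\nu=\eta m^\eta$, a step therefore succeeds with probability at least
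\[
1-e^{-p\eta m}=1-e^{-\nu/Q}\ge\frac{1-e^{-\nu}}{Q},
\]
by concavity. The cubes succeed independently, each with probability at least $(1-me^{-\nu})Q^{-T}=(1-o(1))Q^{-T}$. If $Q=1$, this is $1-o(1)$. If $Q\ge2$, all cubes fail with probability at most $\exp(-Q^{m-T}/2)=o(1)$.

So with probability $1-o(1)$, there is a path of $T$ points whose lifts do not occur in $S$. The halfspace given by Lemma~\ref{lem:path} is consistent. Since $Q\ge q/3$ and $m=(1-o(1))d$, its error is
\[
T\pi\ge\frac{(1-\eta)^2}{1+\eta}\cdot\frac{m\ln(qm/3)}{n}\ge(1-3\eta-o(1))\,\frac{d\ln(qd)}{n}.
\]
For large $d$, this is at least $(1-\eps)d\ln(qd)/n$.
\end{proof}

\end{document}
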